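\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{cond}{Condition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\cS}{\mathcal S}
\newcommand{\Sc}{{\mathcal S^{\rm c}}}
\newcommand{\BS}{\mathbb B_{\mathcal S}}
\newcommand{\hL}{\widehat{\mathcal L}_\tau}
\newcommand{\T}{{\mathrm T}}
\newcommand{\blam}{\boldsymbol\lambda}
\newcommand{\ora}{\widehat\beta^{\,\rm ora}}
\newcommand{\RSC}{\mathrm{RSC}}

\title{A Short Proof of the Oracle Properties of\\ Iteratively Reweighted $\ell_1$-Penalized Huber Regression}
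\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pan, Sun and Zhou studied iteratively reweighted $\ell_1$-penalized Huber regression with heavy-tailed errors. Their main results say that the iterates reach the oracle rate in $O(\log\log d)$ steps and equal the oracle estimator after $O(\log s)$ steps, where $d$ is the dimension and $s$ the sparsity. We derive both properties from one deterministic inequality and a few applications of Bernstein's inequality. No empirical process theory is needed, because convexity reduces every supremum to a finite maximum. The strong oracle theorem is obtained with its original sample size and iteration count, and without its irrepresentable-type and anti-concentration assumptions. The oracle rate theorem is false as originally stated. We prove it with two amended hypotheses, and show by examples that both amendments are needed.
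\end{abstract}

\section{Introduction}

Let $(y_1,x_1),\dots,(y_n,x_n)$ be independent copies of a pair $(y,x)\in\RR\times\RR^d$ with
\[
 y=x^\T\beta^*+\varepsilon,\qquad \EE(\varepsilon\mid x)=0 .
\]
The support $\cS$ of $\beta^*$ has $s$ elements, $d$ may be much larger than $n$, and $\varepsilon$ may be skewed, heteroscedastic and heavy-tailed. For $\tau>0$, the Huber loss $\ell_\tau$ vanishes at zero and has derivative $\psi(z)=\operatorname{sign}(z)\min(|z|,\tau)$. Put $\hL(\beta)=n^{-1}\sum_{i=1}^n\ell_\tau(y_i-x_i^\T\beta)$. The benchmark for sparse estimation is the \emph{oracle estimator} $\ora$, which minimizes $\hL$ among vectors supported on $\cS$.

\citet{PSZ}, henceforth PSZ, minimize $\hL$ repeatedly with a weighted $\ell_1$-penalty, lowering the weights of the coefficients that were large in the previous round. Their main result has two parts, both for signals of size at least a constant times $\sqrt{\log(d)/n}$. The \emph{weak oracle property} (PSZ, Theorem~2.2) says that the iterates attain the convergence rate of $\ora$. The \emph{strong oracle property} (PSZ, Theorem~2.3) says that they become equal to $\ora$. All references to PSZ are to the arXiv version.

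The original proofs take about twenty pages. They contain two contraction arguments and two proofs of restricted strong convexity. They also rely on Talagrand's concentration inequality, symmetrization, the Ledoux--Talagrand contraction principle, the Sudakov--Fernique inequality, a chaining bound of Spokoiny, and a Bahadur representation of $\ora$. The proof given here replaces these tools with three observations.
\begin{enumerate}
\item One number describes the quality of the weights: their Euclidean distance to the set of weights that vanish on $\cS$ and are large off $\cS$. This distance obeys a linear recursion, which gives both oracle properties.
\item The curvature of $\hL$ at a point can be bounded below using only the design and the fraction of large residuals at that point. One bound therefore covers both $\beta^*$ and the random point $\ora$.
\item The error made by linearizing $\psi$ has a \emph{convex} majorant. To linearize the gradient uniformly on a ball, it suffices to check the vertices of an enclosing polytope.
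\end{enumerate}
Apart from elementary convexity, the proof quotes only the scalar Bernstein inequality and the size of a net of the sphere.

Theorem~\ref{thm:strong} is the strong oracle theorem of PSZ with two assumptions removed. Theorem~\ref{thm:weak} gives the full conclusion of their weak oracle theorem, but with two hypotheses amended. This cannot be avoided, since Section~\ref{sec:examples} gives counterexamples to the original statement. We do not revisit the results of PSZ on the inner optimization algorithm or on other losses.

\subsection{Related literature}

The ingredients of the proof have antecedents in three lines of work.

\medskip\noindent
{\sc Multi-stage convex relaxation}: The algorithm iterates the local linear approximation of \citet{ZL}. For least squares, \citet{Z10} proved geometric contraction of the error, and \citet{Z13} obtained support recovery in $O(\log s)$ steps by comparing the iterates with the oracle estimator. \citet{FXZ} used the fact that suitable weights return the oracle estimator exactly, and \citet{FLSZ} allowed inexact solutions. Our deterministic argument is closest to that of \citet{HZ}, who combine a basic inequality for the symmetrized Bregman divergence with a Lipschitz bound on the weights; see also \citet{FZ}. Proposition~\ref{prop:det} is a compact version of these arguments. The scheme of PSZ has been carried over to quantile regression by \citet{TWZ} and to expectile regression by \citet{MTWZ}. We know of no later paper that shortens the proofs of the two theorems considered here.

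\medskip\noindent
{\sc Curvature of robust losses}: Discarding large residuals and truncating the square are standard steps \citep{L17,M18,SZF}. \citet{L21} obtains curvature of the Huber loss at $\beta^*$ from Hoeffding's inequality and nets of sparse vectors. Our decomposition of the score into a centered part and a bias, and the bounds in Proposition~\ref{prop:score}, follow \citet{SZF} and PSZ. The test directions in Section~\ref{sec:strongproof} are population versions of the projections used by \citet{Z13}.

\medskip\noindent
{\sc Discretization}: Controlling the remainder of a net approximation in the empirical $\ell_1$-norm is an idea used by \citet{PV}. The polytope in Section~\ref{sec:rscproof} is that of \citet{CZ}, and the grid is counted as in Maurey's empirical method.

\subsection{Notation}

We assume $d\ge3$ and $s\ge1$. The sample average is denoted by $\Pn$, so that $\nabla\hL(\beta)=-\Pn\psi(y-x^\T\beta)x$. We write $e_1,\dots,e_d$ for the standard basis, $u\circ v$ for the entrywise product, $\|u_\cS\|_{\min}=\min_{j\in\cS}|u_j|$ and $z_+=\max(z,0)$. The set $\BS$ consists of the vectors supported on $\cS$ with Euclidean norm at most one.

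As in PSZ, constants may depend on the fixed quantities in the hypotheses, but not on the sample size, dimension, sparsity or confidence level. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide such constants. In a hypothesis, the hidden constants are arbitrary but fixed.

\section{Oracle Properties of Reweighted Huber Regression}

\subsection{The procedure and its assumptions}

\begin{cond}\label{c:moment}
There are constants $\sigma_x,c_0\ge1$ such that $\PP(|u^\T x|\ge\sigma_xz)\le c_0e^{-z}$ for all unit vectors $u$ and all $z\ge0$. The matrix $\Sigma=\EE xx^\T$ has smallest eigenvalue $\rho_l>0$. Almost surely, $\EE(\varepsilon\mid x)=0$ and $\EE(\varepsilon^2\mid x)\le\sigma_2^2$.
\end{cond}

PSZ normalize $c_0$ to one. We leave it free, which allows an intercept. The penalty $\lambda^2p(\cdot/\lambda)$ enters only through $p'$, and we need only the following part of their Condition~2.2.

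\begin{cond}\label{c:penalty}
The function $p':[0,\infty)\to[0,1]$ is nonincreasing, and $p'(0)=p'(0+)=1$.
\end{cond}

Start from $\beta^{(0)}=0$. Each iterate $\beta^{(\ell)}$ defines a weight vector $\blam^{(\ell)}$ with entries $\lambda^{(\ell)}_j=\lambda p'(|\beta_j^{(\ell)}|/\lambda)$. For $\ell\ge1$, let $\beta^{(\ell)}$ be any $\epsilon$-optimal minimizer of $\hL(\beta)+\|\blam^{(\ell-1)}\circ\beta\|_1$, meaning that
\begin{equation}\label{kkt}
 \|\nabla\hL(\beta^{(\ell)})+\blam^{(\ell-1)}\circ\xi\|_\infty\le\epsilon
 \quad\text{for some }\xi\in\partial\|\beta^{(\ell)}\|_1 .
\end{equation}
Exact minimizers correspond to $\epsilon=0$. The strong oracle property uses lighter tails.

\begin{cond}\label{c:strong}
Condition~\ref{c:moment} holds, and $\PP(|u^\T x|\ge\sigma_xz)\le2e^{-z^2/2}$ for all unit vectors $u$ and all $z\ge0$. For some $\eta\in(0,1]$ and $a_\eta>1$, we have $\EE(|\varepsilon|^{2+\eta}\mid x)\le(a_\eta\sigma_2)^{2+\eta}$ almost surely.
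\end{cond}

\subsection{Deterministic analysis}

We compare the iterates with a reference point $\bar\beta$, which will be either $\beta^*$ or $\ora$. The following form of restricted strong convexity covers increments of every length, so no localization step is needed.

\begin{definition}
For $\kappa,r>0$ and $A\ge1$, we say that $\RSC(\kappa,A,r)$ holds at $\bar\beta$ if
\[
 \langle\nabla\hL(\bar\beta+\Delta)-\nabla\hL(\bar\beta),\Delta\rangle
 \ge\kappa\|\Delta\|_2\min(\|\Delta\|_2,r)
 \quad\text{whenever }\|\Delta\|_1\le A\sqrt s\,\|\Delta\|_2 .
\]
\end{definition}

Let $K,m,\mu>0$ be such that
\begin{equation}\label{slopes}
 2\mu-Ku\le p'(u)\le K(m-u)_+\qquad\text{for all }u\ge0 .
\end{equation}
Define $D_\ell$ as the Euclidean distance from $\blam^{(\ell)}$ to the set of ideal weights
\[
 \Lambda=\{a\in\RR^d:\ a_j=0\text{ for }j\in\cS,\ \ a_j\ge2\mu\lambda\text{ for }j\notin\cS\}.
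\]

\begin{proposition}\label{prop:det}
Assume Condition~\ref{c:penalty} and \eqref{slopes}. For $\delta\in(0,1)$, put $\kappa=K/\delta$, $B=3/(1-\delta)$ and $A=1+B/\mu$. Let $\bar\beta$ be supported on $\cS$ with $\|\bar\beta_\cS\|_{\min}\ge m\lambda$. Suppose that $\RSC(\kappa,A,r)$ holds at $\bar\beta$ with $\kappa r>B\sqrt s\lambda$, and that for some $R\in[0,2\sqrt s\lambda]$,
\begin{equation}\label{scorecond}
 |\langle\nabla\hL(\bar\beta),\Delta\rangle|+\epsilon\|\Delta\|_1
 \le R\|\Delta\|_2+\mu\lambda\|\Delta_\Sc\|_1\qquad\text{for all }\Delta\in\RR^d .
\end{equation}
Then for every $\ell\ge1$ we have $\|\beta^{(\ell)}-\bar\beta\|_1\le A\sqrt s\,\|\beta^{(\ell)}-\bar\beta\|_2$ and
\begin{equation}\label{contraction}
 \kappa\|\beta^{(\ell)}-\bar\beta\|_2\ \le\ D_{\ell-1}+R\ \le\ \delta^{\ell-1}\sqrt s\lambda+\frac R{1-\delta}.
\end{equation}
\end{proposition}

At $\bar\beta=\beta^*$, the number $R$ will be of the order of the oracle rate. At $\bar\beta=\ora$ it will be zero.

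\subsection{Random analysis}

Fix $t\ge0$ and write
\[
 \lambda_0=\sigma_2\sqrt{\frac{\log d+t}n},\qquad
 w^*=\nabla\hL(\beta^*)-\EE\nabla\hL(\beta^*),\qquad
 b_\tau^*=\|\EE\nabla\hL(\beta^*)\|_2 .
\]
In Propositions~\ref{prop:score} and~\ref{prop:lin}, $v_1,\dots,v_d$ are any nonrandom vectors with $\|v_j\|_2\lesssim1$.

\begin{proposition}\label{prop:rsc}
Assume Condition~\ref{c:moment}, and fix $\kappa\in(0,\rho_l)$ and $A\ge1$. There are constants $c,C>0$ with the following property. If $n\ge C(s\log d+t)$ and $\tau\ge C\sigma_2$, then with probability at least $1-e^{-t}$, $\RSC(\kappa,A,c\tau)$ holds at every point of $\beta^*+c\tau\BS$.
\end{proposition}

\begin{proposition}\label{prop:score}
Assume Condition~\ref{c:moment} and $\tau\lesssim\sigma_2\sqrt{n/(\log d+t)}$. With probability at least $1-2e^{-t}$,
\[
 \max_j|v_j^\T w^*|\lesssim\lambda_0
 \qquad\text{and}\qquad
 \|w^*_\cS\|_2\lesssim\sigma_2\sqrt{\frac{s+t}n}+\tau\frac{s+t}n .
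\]
\end{proposition}

These two bounds suffice for the oracle rate. In both theorems below, $C_1$ is any sufficiently large constant, and $C_2$ is sufficiently large given $C_1$. This is how the conditions on $\lambda$ and the lower bounds on $n$ and $\tau$ are used in the proofs of PSZ.

\begin{theorem}[Weak oracle property]\label{thm:weak}
Assume Conditions~\ref{c:moment} and~\ref{c:penalty}. Let $m>0$ and $K\in(0,\rho_l)$ satisfy
\begin{equation}\label{slope}
 p'(u)\le K(m-u)_+\qquad\text{for all }u\ge0,
\end{equation}
and fix $\delta\in(K/\rho_l,1)$. Suppose that $\lambda=C_1\lambda_0$, $\epsilon\lesssim\sigma_2/\sqrt n$, $n\ge C_2(s\log d+t)$, and
\[
 C_2\max(\sigma_2,\sqrt s\lambda)\le\tau\lesssim\sigma_2\sqrt{\frac n{\log d+t}},\qquad
 b_\tau^*\le\sqrt s\lambda,\qquad \|\beta^*_\cS\|_{\min}\ge m\lambda .
\]
Then with probability at least $1-3e^{-t}$, for all $T\ge1+\log(\log d+t)/\{2\log(1/\delta)\}$,
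\begin{equation}\label{rate}
 \|\beta^{(T)}-\beta^*\|_2+\frac{\|\beta^{(T)}-\beta^*\|_1}{\sqrt s}
 \lesssim\sigma_2\sqrt{\frac{s+t}n}+\tau\frac{s+t}n+b_\tau^* .
\end{equation}
\end{theorem}

\begin{remark}\label{rem:amend}
Since constants may depend on $\sigma_2$, the tolerance $n^{-1/2}$ of PSZ is covered. Theorem~\ref{thm:weak} differs from their Theorem~2.2 in two hypotheses.

First, PSZ take $m=\gamma_0+\gamma_1$, where $p'(\gamma_0)>0=p'(\gamma_1)$, and assume $\gamma_0\rho_l>p'(\gamma_0)$ in place of \eqref{slope}. If $\gamma_0\rho_l>1$, then \eqref{slope} holds with $K=1/\gamma_0$. Their weaker assumption is not enough (Example~\ref{ex:slope}). The gap is in the last display of the proof of their Proposition~2.2. It gives the coordinates in $\cS$ the factor $p'(\gamma)/(2\gamma)$, whereas the preceding estimate gives $1/\gamma$.

Second, we require $\tau\ge C_2\sqrt s\lambda$. When $t\lesssim\log d$, this follows from $\tau\ge C_2\sigma_2$ and $n\gtrsim s\log d$. Their proof uses it through a radius $r$ with $\sqrt s\lambda\lesssim r\asymp\tau$, but their statement omits it. For large $t$ it cannot be dropped (Example~\ref{ex:radius}).
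\end{remark}

The strong oracle property needs one more estimate.

\begin{proposition}\label{prop:lin}
Assume Condition~\ref{c:strong} and $n\ge s+\log d+t$, and let $r_0>0$. With probability at least $1-e^{-t}$, for all $j$ and all $\Delta\in r_0\BS$,
\[
 \bigl|v_j^\T\{\nabla\hL(\beta^*+\Delta)-\nabla\hL(\beta^*)-\Sigma\Delta\}\bigr|
 \lesssim r_0\biggl(\sqrt{\frac{s+\log d+t}n}+\frac{\sigma_2+r_0}\tau\biggr).
\]
\end{proposition}

\begin{theorem}[Strong oracle property]\label{thm:strong}
Assume Conditions~\ref{c:penalty} and~\ref{c:strong}, and let $\epsilon=0$. Let $\gamma_1>\gamma_0>2.5/\rho_l$ satisfy $p'(\gamma_0)>0=p'(\gamma_1)$, and put $\delta=2.5/(\rho_l\gamma_0)$. For any $q\ge\max(s,\log d)$, suppose that $\lambda=C_1\lambda_0$, $\tau\asymp\sigma_2\sqrt{n/(q+t)}$, $\|\beta^*_\cS\|_{\min}\ge(\gamma_0+\gamma_1)\lambda$, and
\[
 n\ge C_2\max\bigl\{s\log d+t,\ (q+t)^{1+1/\eta}(\log d)^{-1/\eta}\bigr\}.
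\]
Then with probability at least $1-4e^{-t}$, the oracle estimator is unique, has support $\cS$, and
\[
 \beta^{(\ell)}=\ora\qquad\text{for all }\ell\ge\max\biggl\{2,\ \Bigl\lceil\frac{\log(\sqrt s/\delta)}{\log(1/\delta)}\Bigr\rceil\biggr\}.
\]
The constants $C_1$ and $C_2$ do not depend on $q$.
\end{theorem}

\begin{remark}
Theorem~2.3 of PSZ gives probability $1-8e^{-t}$. It also assumes that $\max_{j\notin\cS}\|\Sigma_{j\cS}\Sigma_{\cS\cS}^{-1}\|_1$ is bounded and that $\varepsilon$ has a bounded conditional density. Neither assumption is needed here. The requirement $\ell\ge2$ is automatic unless $s=1$. In that case it is necessary: the gradient at $\beta^{(1)}$ has entries $\pm\lambda$ on the support of $\beta^{(1)}$, while the gradient at $\ora$ vanishes on $\cS$.
\end{remark}

\section{Necessity of the Amended Conditions}\label{sec:examples}

This section justifies Remark~\ref{rem:amend} and is not used in the proofs. Let $\zeta_2,\dots,\zeta_d$ be independent uniform signs and $\rho\in(0,1]$. Take $x=(1,\sqrt\rho\,\zeta_2,\dots,\sqrt\rho\,\zeta_d)^\T$ and $\varepsilon=0$. Then $b^*_\tau=0$, and Condition~\ref{c:moment} holds with $\rho_l=\rho$, $\sigma_2=1$ and absolute constants $\sigma_x,c_0$.

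\begin{example}\label{ex:slope}
Suppose that $p'(u)>\rho(m-u)_+$ for some $u\ge0$. Take $\beta^*=m\lambda e_2$, $t=2$, a constant $\tau$ and $d=n^2$, and let $n\to\infty$. At $\beta=b\lambda e_2$ with $0\le b\le m$, all residuals lie in $[-\tau,\tau]$, so the $j$th entry of the gradient is $-(m-b)\lambda\,\Pn x_2x_j$. Here $\Pn x_2^2=\rho$, and $\max_{j\ne2}|\Pn x_2x_j|\to0$ in probability by Hoeffding's inequality. With probability tending to one, \eqref{kkt} therefore holds with $\epsilon=0$ for
\[
 \beta^{(\ell)}=b_\ell\lambda e_2,\qquad b_0=0,\qquad b_\ell=\{m-p'(b_{\ell-1})/\rho\}_+ .
\]
By induction, $b_\ell\le\{m-p'(u)/\rho\}_+\le u$. Every iterate thus has error at least $\lambda\min\{m,p'(u)/\rho\}\asymp\sqrt{\log(d)/n}$, whereas \eqref{rate} would give $O(n^{-1/2})$.

Hence \eqref{slope} is necessary with $K=\rho_l$, and Theorem~\ref{thm:weak} leaves out only this boundary case. For an instance allowed by PSZ, take the SCAD penalty with parameter $3.7$, and $\gamma_0=3.6$, $\gamma_1=3.7$, $\rho=0.1$. Then $\gamma_0\rho=0.36>1/27=p'(\gamma_0)$, but $p'(0)=1>0.73=\rho m$.
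\end{example}

\begin{example}\label{ex:radius}
Take $\rho=1$, $n\ge s\log d$ and $\beta^*=b(e_2+\dots+e_{s+1})$, with $b$ arbitrarily large. The vector $\EE\psi(y)x$ has Euclidean norm at most $\tau$. By symmetry, its entries are equal on $\cS$ and zero elsewhere. Hoeffding's inequality gives, with probability at least $1-2/d$,
\[
 \|\nabla\hL(0)\|_\infty\le\tau/\sqrt s+2\tau\sqrt{\log(d)/n}\le3\tau/\sqrt s .
\]
If $\sqrt s\lambda>3\tau$, the exact iterates never leave zero, and \eqref{rate} fails. The hypotheses of PSZ allow this: take $t=s\log d$ and $n\asymp s\log d$, so that $\tau\asymp\lambda\asymp1$, and let $s\to\infty$.
\end{example}

\section{Preliminaries}

We use two textbook facts.

\medskip\noindent
{\sc Bernstein's inequality} \citep[Theorem~2.10, with a union bound]{BLM}. Consider $N$ functions $Z$ of $(x,\varepsilon)$, each satisfying $\EE|Z|^k\le k!\,\nu^2b^{k-2}$ for all integers $k\ge2$. With probability at least $1-e^{-t}$, all of them satisfy
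\begin{equation}\label{bernstein}
 |(\Pn-\EE)Z|\le2\nu\sqrt{\frac{\log(2N)+t}n}+b\,\frac{\log(2N)+t}n .
\end{equation}

\noindent
{\sc Nets} \citep[Corollary~4.2.13]{V}. The unit sphere of $\RR^s$ has a $1/2$-net with at most $5^s$ points. Doubling these points gives a set $\mathcal N\subseteq2\BS$ with $|\mathcal N|\le5^s$ and
\begin{equation}\label{net}
 \|v_\cS\|_2\le\max_{g\in\mathcal N}g^\T v\ \text{ for all }v\in\RR^d,
 \qquad\text{or equivalently,}\qquad \BS\subseteq\operatorname{conv}\mathcal N .
\end{equation}

We also record two moment bounds for unit vectors $u,v$ and integers $k\ge1$:
\begin{equation}\label{moments}
 \EE|u^\T x|^k\le c_0\,k!\,\sigma_x^k,\qquad
 \EE|(u^\T x)(v^\T x)|^k\le2\,k!\,(2\sigma_x^2)^k .
\end{equation}
The first follows by integrating the tail bound in Condition~\ref{c:moment}, and it shows that the operator norm of $\Sigma$ is bounded. The second holds under Condition~\ref{c:strong}, by the Cauchy--Schwarz inequality and the same integration.

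\section{Proofs of Propositions}

\subsection{Proof of Proposition~\ref{prop:det}}

Fix $\ell\ge1$ and put $\Delta=\beta^{(\ell)}-\bar\beta$. The vector $\xi$ in \eqref{kkt} satisfies $\|\xi\|_\infty\le1$, and $\xi_j\Delta_j=|\Delta_j|$ for $j\notin\cS$. Comparing $\blam^{(\ell-1)}$ with its nearest point in $\Lambda$ gives
\[
 \langle\blam^{(\ell-1)}\circ\xi,\Delta\rangle\ge2\mu\lambda\|\Delta_\Sc\|_1-D_{\ell-1}\|\Delta\|_2 .
\]
Together with the convexity of $\hL$, \eqref{kkt} and \eqref{scorecond}, this yields
\begin{equation}\label{basic}
 0\le\langle\nabla\hL(\beta^{(\ell)})-\nabla\hL(\bar\beta),\Delta\rangle
 \le(D_{\ell-1}+R)\|\Delta\|_2-\mu\lambda\|\Delta_\Sc\|_1 .
\end{equation}

We argue by induction. Taking $u=0$ in \eqref{slopes} shows that $2\mu\le1$, so $D_0=\sqrt s\lambda$ and the second inequality in \eqref{contraction} holds for $\ell=1$. Suppose it holds for $\ell$. Then $D_{\ell-1}+R\le B\sqrt s\lambda<\kappa r$. By \eqref{basic}, $\|\Delta_\Sc\|_1\le(B/\mu)\sqrt s\|\Delta\|_2$, and so $\|\Delta\|_1\le A\sqrt s\|\Delta\|_2$. Now RSC and \eqref{basic} give $\kappa\min(\|\Delta\|_2,r)\le D_{\ell-1}+R<\kappa r$, which proves the first inequality in \eqref{contraction}.

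Finally, \eqref{slopes} gives
\[
 \lambda_j^{(\ell)}\le K(m\lambda-|\beta_j^{(\ell)}|)_+\le K|\Delta_j|\quad(j\in\cS),
 \qquad 2\mu\lambda-\lambda_j^{(\ell)}\le K|\Delta_j|\quad(j\notin\cS).
\]
Thus $D_\ell\le K\|\Delta\|_2\le\delta(D_{\ell-1}+R)$, which gives the second inequality in \eqref{contraction} for $\ell+1$. \qed

\subsection{Proof of Proposition~\ref{prop:rsc}}\label{sec:rscproof}

Let $M\ge2$ be a constant to be chosen, and put $c=M^{-4}$ and $f(z)=\min(z^2,M^2)$. In this proof, the constants hidden in $\lesssim$ and $O(\cdot)$ depend only on $\sigma_x$ and $c_0$. Let $\mathcal U$ be the set of unit vectors $u$ with $\|u\|_1\le A\sqrt s$. It contains the unit vectors supported on $\cS$. With $k=\lceil A^2s/c^2\rceil$, define a grid and a polytope by
\begin{align*}
 \mathcal G&=\{g\in(c/\sqrt k)\mathbb Z^d:\ \|g\|_2\le1,\ \|g\|_1\le c\sqrt k\},\\
 \mathcal P&=\{v\in\RR^d:\ \|v\|_\infty\le c/\sqrt k,\ \|v\|_1\le c\sqrt k\}.
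\end{align*}
Rounding the coordinates of $u\in\mathcal U$ toward zero gives $u=g+v$ with $g\in\mathcal G$ and $v\in\mathcal P$. Every $g\in\mathcal G$ is a sum of $k$ vectors from $\{0\}\cup\{\pm ce_j/\sqrt k:j\le d\}$, so $|\mathcal G|\le(2d+1)^k$.

On $\mathcal P$ we have $\|v\|_2^2\le\|v\|_1\|v\|_\infty\le c^2$. Moreover, the vertices of $\mathcal P$ belong to $\mathcal G$. Indeed, suppose that $0<|v_j|<c/\sqrt k$ for some $j$. If the $\ell_1$-constraint is slack, $v_j$ can be moved in both directions. If it is tight, there is a second such coordinate, and mass can be moved both ways between the two. In neither case is $v$ a vertex.

Apply \eqref{bernstein} to $I(|\varepsilon|>\tau/4)$ and to $|x^\T g|$ and $f(x^\T g)$ for $g\in\mathcal G$. If $C$ is large enough given $M$ and $A$, then with probability at least $1-e^{-t}$ all their sample means are within $c$ of their expectations. We work on this event. The convex function $v\mapsto(\Pn+\EE)|x^\T v|$ is $O(c)$ at the vertices of $\mathcal P$, and hence on all of $\mathcal P$. The function $f$ is $2M$-Lipschitz and satisfies $f(z)\ge z^2-z^4/M^2$. For every $u=g+v\in\mathcal U$ we therefore have $\Pn|x^\T u|\lesssim1$ and
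\begin{equation}\label{design}
 \Pn f(x^\T u)\ge\EE f(x^\T u)-c-2M(\Pn+\EE)|x^\T v|\ge\rho_l-O(M^{-2}).
\end{equation}

Now take any $\bar\beta\in\beta^*+c\tau\BS$, with residual $\bar\varepsilon=y-x^\T\bar\beta$. If $\tau\ge M^2\sigma_2$, then $\PP(|\varepsilon|>\tau/4)\le16c$, so
\begin{equation}\label{outliers}
 \Pn I(|\bar\varepsilon|>\tau/2)\le\Pn I(|\varepsilon|>\tau/4)+\frac4\tau\,\Pn|x^\T(\bar\beta-\beta^*)|\lesssim c .
\end{equation}
The product $\{\psi(\bar\varepsilon)-\psi(\bar\varepsilon-z)\}z$ is always nonnegative, and it is at least $|z|\min(|z|,\tau/2)$ when $|\bar\varepsilon|\le\tau/2$. For $z=a\,x^\T u$ with $a\ge0$, this lower bound is at least $a\min(a,c\tau)f(x^\T u)$, because $cM\le1/2$. Averaging over the sample gives
\[
 \langle\nabla\hL(\bar\beta+au)-\nabla\hL(\bar\beta),au\rangle
 \ge a\min(a,c\tau)\bigl\{\Pn f(x^\T u)-M^2\,\Pn I(|\bar\varepsilon|>\tau/2)\bigr\}.
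\]
By \eqref{design} and \eqref{outliers}, the term in braces is at least $\rho_l-O(M^{-2})$ for all $u\in\mathcal U$. This exceeds $\kappa$ when $M$ is large enough. \qed

\subsection{Proof of Proposition~\ref{prop:score}}

For $k\ge2$ we have $\EE(|\psi(\varepsilon)|^k\mid x)\le\sigma_2^2\tau^{k-2}$. By \eqref{moments}, inequality \eqref{bernstein} applies to $Z=\psi(\varepsilon)x^\T v$ with $\nu\lesssim\sigma_2$ and $b\lesssim\tau$ whenever $\|v\|_2\lesssim1$. Taking $v\in\{v_1,\dots,v_d\}$ gives the first bound, since $\tau(\log d+t)/n\lesssim\lambda_0$. Taking $v\in\mathcal N$ and using \eqref{net} gives the second. \qed

\subsection{Proof of Proposition~\ref{prop:lin}}

The quantity $|\psi(\varepsilon)-\psi(\varepsilon-z)-z|$ is the length of the part of the segment from $\varepsilon$ to $\varepsilon-z$ that lies outside $[-\tau,\tau]$. It is therefore at most
\[
 H_\varepsilon(z)=\bigl\{|z|-(\tau-|\varepsilon|)_+\bigr\}_+ .
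\]
This function is convex in $z$ and vanishes when $|z|+|\varepsilon|\le\tau$. Hence
\begin{equation}\label{majorant}
 0\le H_\varepsilon(z)\le|z|\min\{1,(|z|+|\varepsilon|)/\tau\}.
\end{equation}
The left-hand side in the proposition is bounded by
\[
 F_j(\Delta)=\bigl|(\Pn-\EE)(v_j^\T x)(x^\T\Delta)\bigr|+\Pn|v_j^\T x|H_\varepsilon(x^\T\Delta).
\]
Since $F_j$ is convex, \eqref{net} shows that it suffices to bound it for $\Delta\in r_0\mathcal N$. This involves at most $2d\cdot5^s$ variables, each bounded in absolute value by the corresponding $|(v_j^\T x)(x^\T\Delta)|$. By \eqref{moments}, inequality \eqref{bernstein} applies to them with $\nu,b\lesssim r_0$. With probability at least $1-e^{-t}$, for all $j$ and all $\Delta\in r_0\mathcal N$,
\[
 F_j(\Delta)\lesssim r_0\sqrt{\frac{s+\log d+t}n}+\EE|v_j^\T x|H_\varepsilon(x^\T\Delta).
\]
The last term is $O\{r_0(r_0+\sigma_2)/\tau\}$ by \eqref{majorant}, \eqref{moments} and $\EE(|\varepsilon|\mid x)\le\sigma_2$. \qed

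\section{Proofs of Theorems}

\subsection{Proof of Theorem~\ref{thm:weak}}

Choose $\gamma>0$ with $p'(\gamma)>0$ and put $2\mu=\min\{p'(\gamma),K\gamma\}$. Then \eqref{slopes} holds. Let $\kappa=K/\delta<\rho_l$, $A$ and $B$ be as in Proposition~\ref{prop:det}. With probability at least $1-3e^{-t}$, the conclusions of Propositions~\ref{prop:rsc} and~\ref{prop:score} hold with $v_j=e_j$.

Take $C_1$ so large that $\|w^*\|_\infty+\epsilon\le\mu\lambda$ on this event, and $C_2$ so large that $\kappa c\tau>B\sqrt s\lambda$. Then \eqref{scorecond} holds at $\bar\beta=\beta^*$ with
\[
 R=\|w^*_\cS\|_2+\sqrt s\,\epsilon+b_\tau^*\le(\mu+1)\sqrt s\lambda\le2\sqrt s\lambda .
\]
By Proposition~\ref{prop:score}, $R$ is at most a constant times the right-hand side of \eqref{rate}. The lower bound on $T$ gives $\delta^{T-1}\sqrt s\lambda\le C_1\sigma_2\sqrt{s/n}$. Proposition~\ref{prop:det} now yields \eqref{rate}. \qed

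\subsection{Proof of Theorem~\ref{thm:strong}}\label{sec:strongproof}

Inequality \eqref{slopes} holds with $K=2/\gamma_0$, $m=\gamma_1+\gamma_0/2$ and $2\mu=p'(\gamma_0)$. Let $\kappa=K/\delta=0.8\rho_l$, $A$ and $B$ be as in Proposition~\ref{prop:det}, and let $c$ be given by Proposition~\ref{prop:rsc}. Hidden constants below do not depend on $C_1$ or $C_2$.

Put $\theta=\sqrt{(q+t)/n}$, so that $\tau\asymp\sigma_2/\theta$ and $\lambda_0\le\sigma_2\theta$. The sample size condition implies
\begin{equation}\label{scaling}
 \theta^2\le\frac1{C_2},\qquad
 \theta^2\le\theta^{1+\eta}\le\sqrt{\frac{\log d}n},\qquad
 \frac{\sqrt s\lambda}\tau\lesssim C_1\sqrt s\,\theta^2\le\frac{C_1}{\sqrt{C_2}} .
\end{equation}
Since $\EE(\varepsilon\mid x)=0$ and $|\psi(\varepsilon)-\varepsilon|\le|\varepsilon|^{2+\eta}/\tau^{1+\eta}$, we also have $b_\tau^*\lesssim\sigma_2\theta^{1+\eta}\le\lambda_0$.

Let $\Omega$ be $\Sigma_{\cS\cS}^{-1}$, extended by zeros to a $d\times d$ matrix, and set
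\[
 v_j=\Omega e_j\quad(j\in\cS),\qquad v_j=e_j-\Omega\Sigma e_j\quad(j\notin\cS).
\]
These vectors have bounded Euclidean norms, because $\Omega$ and $\Sigma$ have bounded operator norms. We work on the events of Propositions~\ref{prop:rsc}--\ref{prop:lin}, with the nonrandom radius $r_0$ specified next. Their intersection has probability at least $1-4e^{-t}$.

\medskip\noindent
{\sc Step 1: locating the oracle estimator.}
Proposition~\ref{prop:score} and the bound on $b_\tau^*$ give $\|\nabla\hL(\beta^*)_\cS\|_2\le\kappa r_0$, where $r_0$ is a constant multiple of $\sigma_2\theta$. For large $C_2$ we have $r_0<c\tau$. If $\Delta$ is supported on $\cS$ and $\|\Delta\|_2>r_0$, then RSC at $\beta^*$ gives
\[
 \langle\nabla\hL(\beta^*+\Delta),\Delta\rangle\ge\kappa\|\Delta\|_2\{\min(\|\Delta\|_2,c\tau)-r_0\}>0 .
\]
Hence an oracle estimator exists, and $\widehat\Delta=\ora-\beta^*$ lies in $r_0\BS$. By Proposition~\ref{prop:rsc}, $\RSC(\kappa,A,c\tau)$ holds at $\ora$. In particular, $\ora$ is unique.

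\medskip\noindent
{\sc Step 2: its coordinates and its gradient.}
We have $\Omega\nabla\hL(\ora)=0$ and $\Omega\Sigma\widehat\Delta=\widehat\Delta$. Therefore
\[
 v_j^\T\{\nabla\hL(\ora)-\Sigma\widehat\Delta\}=
 \begin{cases}-\widehat\Delta_j,&j\in\cS,\\ \nabla\hL(\ora)_j,&j\notin\cS.\end{cases}
\]
By Propositions~\ref{prop:score} and~\ref{prop:lin} and by \eqref{scaling}, the left-hand side is $O(\lambda_0+b_\tau^*+\sigma_2\theta^2)=O(\lambda_0)$, uniformly in $j$. For large $C_1$ it follows that
\[
 \|\widehat\Delta\|_\infty\le\gamma_0\lambda/2,\qquad\|\nabla\hL(\ora)\|_\infty\le\mu\lambda .
\]
The first bound gives $\|\ora_\cS\|_{\min}\ge m\lambda$. Since $\nabla\hL(\ora)_\cS=0$, the second gives \eqref{scorecond} at $\bar\beta=\ora$ with $R=0$.

\medskip\noindent
{\sc Step 3: termination.}
By \eqref{scaling}, $\kappa c\tau>B\sqrt s\lambda$ for large $C_2$. Proposition~\ref{prop:det} thus applies at $\ora$, and yields
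\[
 \|\beta^{(\ell)}-\ora\|_2\le\delta^{\ell-1}\sqrt s\lambda/\kappa=\delta^\ell\sqrt s\,\gamma_0\lambda/2\qquad(\ell\ge1).
\]
For $\ell$ in the stated range, $\ell\ge2$ and $\delta^{\ell-1}\sqrt s\le1$, so $\|\beta^{(\ell-1)}-\ora\|_2\le\gamma_0\lambda/2$. Then $|\beta_j^{(\ell-1)}|\ge\gamma_1\lambda$ on $\cS$ and $|\beta_j^{(\ell-1)}|\le\gamma_0\lambda$ off $\cS$. This means that $\blam^{(\ell-1)}\in\Lambda$, that is, $D_{\ell-1}=0$. The first inequality in \eqref{contraction} gives $\beta^{(\ell)}=\ora$. \qed

\end{document}
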